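# Nash Equilibrium Seeking Without a Compass: What Mobile Sensor Networks Can and Cannot Reach

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study planar vehicles that seek a Nash equilibrium from noisy measurements while their headings drift in an unobserved random walk. Both noises are Gaussian, with arbitrarily small positive variances, and the sensors are locally Lipschitz functions of the positions. We prove that under every control law, including centralized and model-based ones, almost every bounded trajectory has finite probing energy and converges. Its limit almost surely avoids the polar set of any given separately subharmonic function that is finite at the start. Hence a prescribed equilibrium other than the starting point is the limit with probability zero. For bounded trajectories and almost every start, three further consequences follow. A real-analytic Nash set of $N$ vehicles is out of reach if its dimension is below $N$. A single vehicle can converge to a closed set if and only if the set is not polar. A distance-based formation can be achieved if and only if its graph is a forest. Weaker convergence survives. For smooth, individually strongly convex games with contractive best responses or a smooth strongly convex potential, we give a communication-free rule that converges in probability and has cumulative squared error at most $T^{1/2+o(1)}$ almost surely. This exponent cannot be improved even with perfect navigation.**

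***Index Terms*—Extremum seeking, formation control, fundamental limitations, mobile sensor networks, Nash equilibrium, potential theory.**

## I. Introduction

Extremum seeking appeals to robotics because it needs neither a model nor a positioning system. Stanković, Johansson, and Stipanović [1] showed, under stability and boundedness conditions, that vehicles measuring only their own noisy costs can converge almost surely (a.s.) to a Nash equilibrium. They applied this to connectivity, formation, rendezvous, and coverage control. Related schemes have been developed for games [2] and for source seeking [3], [4]. Payoff-based learning in monotone games now comes with convergence rates [5], [6], and the optimal regret of a single learner is known [7].

These guarantees assume that a player can execute the action it chooses. A vehicle in [1] has no position sensor, but its heading is exact, so it can recover its position in a fixed frame by adding up its commands. A vehicle without a compass loses its heading gradually. This disturbance looks harmless, since it does not move a vehicle at rest and the heading can be re-estimated from the measurements. We ask which of the tasks in [1] can still be solved.

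We show that for isolated equilibria, almost sure convergence is lost for every algorithm. A vehicle learns its heading only by moving, and each such motion displaces it in a direction that it does not yet know. Theorem 1 shows that on a bounded trajectory the total information so gained is finite. The limit then avoids polar sets, as planar Brownian motion does. This holds even if the game is known, the vehicles communicate freely, and each has a noisy position sensor.

The obstruction leads to exact criteria. Theorem 2 characterizes the targets of one vehicle, and Theorem 3 characterizes distance-based formations. Theorem 4 shows that in two classes of games the optimal exponent of the cumulative error is attained without a compass. One class contains the connectivity control game of [1].

The closest limitations known to us concern multiplicative noise. Ranade and Sahai [8] compute the contraction rate of a scalar system with independent random actuator gains, and Ding *et al.* [9] treat random sensor gains. Peres, Popov, and Sousi [10] study recurrence when a controller selects among mean-zero step distributions. Martinsson and Uitto [11] study unreliable moves on a grid. In these models the errors are independent over time. If our headings were independent and uniform, polar sets would be avoided by the classical submartingale argument. The difficulty is that a slowly drifting heading can be learned. Information limits on the speed of gradient climbing under rotational diffusion are studied in [12], which does not address exact convergence.

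We borrow Nummelin's splitting [13], classical potential theory [14]–[16], and Muller's walk on spheres [17]. The homing move in Section V-C imitates bacterial run-and-tumble motion.

Section II gives the model, and Section III proves the main theorem. Section IV discusses its consequences and scope. Section V treats the network problems. The lemmas are proved in the Appendix.

## II. Nash Equilibrium Seeking Without a Compass

We identify the plane with $\mathbb C$ and write $j=\sqrt{-1}$. Vehicle $i\in\{1,\dots,N\}$ has position $u_i(k)$ and heading error $\theta_i(k)$, and it commands a displacement $v_i(k)\in\mathbb C$:

$$u_i(k+1)=u_i(k)+e^{j\theta_i(k)}v_i(k),\qquad \theta_i(k+1)=\theta_i(k)+w_i(k).\tag{1}$$

Intended turns are part of the argument of $v_i(k)$. For $\theta\equiv0$, model (1) contains the sampled single integrators and unicycles of [1]. The measurements are

$$y(k)=h(u(k))+\nu(k).\tag{2}$$

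In a game, $h=(J_1,\dots,J_N)$ lists the costs, but $h$ may also contain positions or ranges. The start $u(0)$ is deterministic, and all sources of randomness below are mutually independent.

*Assumptions on the Noise:*

(A.1) The $w_i(k)$ are independent and identically distributed (i.i.d.), and modulo $2\pi$ they have a density bounded away from zero. The vector $\theta(0)$ has a density.

(A.2) The map $h$ is locally Lipschitz, and the $\nu(k)$ are i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$.

The condition on $w_i(k)$ holds for $\mathcal N(0,s^2)$ with any $s>0$. This is the usual angle random walk of a gyroscope.

*Assumption on the Strategy:*

(A.3) The command $v(k)$ is a measurable function of $y(0),\dots,y(k)$ and a random seed.

A strategy may thus be centralized, and it may depend on $h$, $u(0)$, and the noise laws.

A closed set $K\subset\mathbb C^N$ is *attainable* from $u(0)$ if, for some $h$ and some strategy, there is positive probability that the trajectory is bounded and $\operatorname{dist}(u(k),K)\to0$. Boundedness is also assumed in [1], and it is automatic for convergence to a point.

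A function $\psi:\mathbb C^N\to[-\infty,\infty)$ is *separately subharmonic* if it is upper semicontinuous and, in each $u_i$, subharmonic or identically $-\infty$. Plurisubharmonic functions are examples, in particular $\log|P|$ for a complex polynomial $P$. Let $\mathbb T^N$ be the unit torus, with uniform probability measure $d\Theta$, and let $\Theta p$ denote the componentwise product. Applying the mean value inequality in each variable gives

$$\int\psi(z+\Theta p)\,d\Theta\ \ge\ \psi(z),\qquad z,p\in\mathbb C^N.\tag{3}$$

## III. Convergence Analysis

We will cut the trajectory into blocks, in each of which the only hidden quantity is one rotation per vehicle. Lemma 1 bounds the information gained in a block. Lemma 2 shows that this information cannot cancel the dispersion caused by gaining it.

Fix $R>0$ and $\delta\in(0,1)$. Let $\Lambda$ be a Lipschitz constant of $h$ on $\{|u|\le3R\}$, and put $\beta=\Lambda^2/(2\sigma^2)$. A *block* consists of a point $z$ with $|z|\le R$, a uniform $\Theta\in\mathbb T^N$, and observations

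$$y_l=h(z+\Theta p_l)+\nu_l,\qquad l=1,2,\dots\tag{4}$$

Here $|p_l|\le2R$, and $p_l$ is a function of $y_1,\dots,y_{l-1}$ and a random element $\omega$. The block has a length $L$ with $\mathbb P(L=l)=\delta(1-\delta)^{l-1}$. The variables $\Theta,\omega,L,\nu_1,\nu_2,\dots$ are independent.

For $S\subset\{1,\dots,N\}$, let $\mathcal Y_l$ be generated by $\omega$, $(\Theta_i)_{i\notin S}$, and $y_1,\dots,y_l$. Let $\pi_l$ be the conditional law of $(\Theta_i)_{i\in S}$ given $\mathcal Y_l$, and let $H_l$ be its relative entropy with respect to the uniform law.

*Lemma 1:* For every $(\mathcal Y_l)$-stopping time $\tau$, possibly infinite,

$$\mathbb E H_{(L-1)\wedge\tau}\le\beta\,\mathbb E\sum_{l\le L\wedge\tau}\ \sum_{i\in S}|p_{l,i}|^2.\tag{5}$$

*Lemma 2:* There are $\lambda,c>0$, depending only on $\beta,\delta,R$, such that for every block and every $i$,

$$\mathbb E\exp\big(\lambda\operatorname{Re}(\Theta_ip_{L,i})\big)\ \ge\ 1+c\,\mathbb E\sum_{l\le L}|p_{l,i}|^2.\tag{6}$$

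The same holds with $\operatorname{Im}$ in place of $\operatorname{Re}$.

**Theorem 1:** *Let (A.1)–(A.3) hold, and let $\psi$ be separately subharmonic with $\psi(u(0))>-\infty$. Almost surely on the event $\{\sup_k|u(k)|<\infty\}$:*

*(i) $\sum_k|v(k)|^2<\infty$, and $u(k)$ converges to a limit $u(\infty)$;*

*(ii) $\psi(u(\infty))>-\infty$.*

*Proof:* By absolute continuity we may take $\theta(0)$ uniform.

*Step 1: Blocks.* By (A.1), the law of $w(k)$ on the torus dominates $\delta$ times the uniform law, for some $\delta\in(0,1)$. We can therefore write $w(k)=U(k)$ if $\chi(k)=1$, and $w(k)=W(k)$ if $\chi(k)=0$. Here $\chi(k)$ is Bernoulli with parameter $\delta$, $U(k)$ is uniform, $W(k)$ has the residual law, and all are independent. Put

$$t_0=0,\qquad t_{m+1}=1+\min\{k\ge t_m:\chi(k)=1\}.$$

Let $\mathcal G_m$ be generated by the seed, the times $t_0,\dots,t_m$, the positions and measurements up to time $t_m$, and the headings *before* time $t_m$. Given $\mathcal G_m$, the vector $\Theta=e^{j\theta(t_m)}$ is uniform. The length $L=t_{m+1}-t_m$, the sequence $\omega=(W(k))_{k\ge t_m}$, and the later measurement noises are independent of $\Theta$ and of each other. With $z=u(t_m)$, we have for $1\le l\le L$

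$$u(t_m+l)=z+\Theta p_l,\qquad p_l=\sum_{r=0}^{l-1}e^{j(W(t_m)+\dots+W(t_m+r-1))}\,v(t_m+r).\tag{7}$$

Define $p_l$ for $l>L$ by running the strategy on the observations (4), as though the block had not ended. The whole sequence $(p_l)$ is then independent of $L$, and $p_l$ depends only on $\mathcal G_m$, $\omega$, and $y_1,\dots,y_{l-1}$.

Fix $R>|u(0)|$. Stop all vehicles permanently when a block begins with $|z|>R$, or when the next command would make $|p_l|>2R$. This preserves the dependence just described. It keeps $|u(k)|\le3R$, and it changes nothing on the event $\{\sup_k|u(k)|\le R\}$. Since $R$ can range over the integers, it suffices to prove (i) and (ii) a.s. for the stopped process. Conditionally on $\mathcal G_m$, each of its blocks either has $p_l\equiv0$ or is a block as defined above.

*Step 2: Finite energy.* Let $E_{m,i}=\sum_{l\le L}|p_{l,i}|^2$ in block $m$, and let $E_m=\sum_iE_{m,i}$. By Lemma 2, $X_m=\exp(\lambda\operatorname{Re}u_i(t_m))$ satisfies

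$$\mathbb E[X_{m+1}\mid\mathcal G_m]\ge X_m\big(1+c\,\mathbb E[E_{m,i}\mid\mathcal G_m]\big).$$

Since $e^{-3\lambda R}\le X_m\le e^{3\lambda R}$, taking expectations and summing gives

$$\sum_m\mathbb E E_m\le Ne^{6\lambda R}/c<\infty.\tag{8}$$

Moreover, $X_m$ is a bounded submartingale, so $\operatorname{Re}u_i(t_m)$ converges. The same holds for $\operatorname{Im}u_i(t_m)$. By (8), the displacements within the blocks tend to zero, so $u(k)$ converges. Finally, $|v(t_m+l-1)|=|p_l-p_{l-1}|$ with $p_0=0$, and hence $\sum_k|v(k)|^2\le4\sum_mE_m<\infty$. This proves (i).

*Step 3: The limit.* Put $F=1+\max_{|u|\le3R}\psi(u)-\psi$. On this ball $F\ge1$, and $F$ is lower semicontinuous. Take $S=\{1,\dots,N\}$. The Gibbs variational inequality states that $\int f\,d\pi\le\mathrm{KL}(\pi\|\pi')+\log\int e^f d\pi'$ for $f\ge0$. Together with (3), it gives

$$\mathbb E[\log F(z+\Theta p_l)\mid\mathcal Y_{l-1}]\le H_{l-1}+\log\int F(z+\Theta p_l)\,d\Theta\le H_{l-1}+\log F(z).$$

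Average over the independent length $L$, and apply Lemma 1 with $\tau=\infty$. We obtain

$$\mathbb E[\log F(u(t_{m+1}))\mid\mathcal G_m]\le\log F(u(t_m))+\beta\,\mathbb E[E_m\mid\mathcal G_m].$$

By (8), lower semicontinuity, and Fatou's lemma,

$$\mathbb E\log F(u(\infty))\le\log F(u(0))+\beta\sum_m\mathbb EE_m<\infty.$$

Thus $F(u(\infty))<\infty$ a.s., which is (ii). ∎

*Remark 1 (Test for Attainability):* A closed set $K$ is not attainable if some separately subharmonic $\psi$ equals $-\infty$ on $K$ and is finite at $u(0)$.

*Remark 2 (Sensor Dynamics):* Theorem 1 also covers the measurements $G(z)[h(u(k))]+\nu(k)$ of [1], where $G$ is a stable linear filter. Choose $\sigma'>0$ with $\sigma'\|G\|_\infty\le\sigma$. In law, $\nu=G\nu'+\nu''$, where $\nu'$ is white Gaussian with variance $\sigma'^2$ and $\nu''$ is an independent Gaussian sequence. The filtered measurement can therefore be generated causally from $h(u)+\nu'$ and the seed.

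## IV. Discussion

*1) Isolated Equilibria:* The main conclusion of [1] cannot be recovered by any change of algorithm.

**Corollary 1:** *Under (A.1)–(A.3), $\mathbb P(u(k)\to u^*)=0$ for every $u^*\ne u(0)$. No countable closed set that excludes $u(0)$ is attainable.*

*Proof:* Choose $i$ with $u_i(0)\neq u_i^*$, and take $\psi=\log|u_i-u_i^*|$. The second claim follows from Theorem 1(i) and a countable union. ∎

*2) Analytic Games:* If the costs are real-analytic and convex in each player's own action, the Nash set is the real-analytic set $\{\nabla_iJ_i=0\text{ for all }i\}$.

**Corollary 2:** *Let (A.1)–(A.3) hold, and let $K\subset\mathbb C^N$ be a real-analytic set of real dimension less than $N$. For Lebesgue-almost every $u(0)$, the set $K$ is not attainable.*

*Proof:* The set $K$ is a countable union of images of real-analytic maps defined on small open subsets of $\mathbb R^d$, with $d<N$. These maps extend holomorphically to open subsets of $\mathbb C^d$. Apply the rank theorem, and argue by induction on the dimension of the set where the rank drops. Each image is then covered by countably many complex submanifolds of dimension less than $N$, and these are locally pluripolar.

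By Josefson's theorem, a countable union of locally pluripolar sets lies in $\{\psi=-\infty\}$ for some plurisubharmonic $\psi\not\equiv-\infty$ on $\mathbb C^N$ [15, Sec. 4.7]. Such a $\psi$ is finite almost everywhere, so Remark 1 applies. ∎

The bound $N$ is sharp. The game $J_i=(\operatorname{Im}u_i)^2$ has Nash set $\mathbb R^N$, which is attainable by applying Theorem 2 below to each vehicle.

*3) On the Vanishing Gains:* The gains in [1] satisfy $\sum_k\varepsilon_i(k)\alpha_i(k)=\infty$ and $\sum_k\varepsilon_i(k)^2<\infty$. By the Cauchy–Schwarz inequality, $\sum_k\alpha_i(k)^2=\infty$.

The unicycle command in [1] has two terms. One is a sinusoid with decreasing amplitude $\alpha_i(k)$, which is not square summable. The other is $\varepsilon_i(k)$ times a demodulated, stably filtered measurement, which is a.s. square summable on bounded trajectories. By Theorem 1(i), the trajectory of that scheme is therefore unbounded with probability one under (A.1) and (A.2).

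*4) Scope:* Theorem 1 does not cover heading increments confined to a proper arc, force-actuated vehicles, or sensors that depend on the heading, such as one mounted off center. For $N\ge2$ we do not prove a general converse to Remark 1. The next section gives converses for one vehicle and for formations.

## V. Applications to Mobile Sensor Networks

The rules below use steering, private randomness, and a common clock, but no communication. A *blind step* of length $\rho$ is the command $\rho e^{j\phi}$, where $\phi$ is a fresh private uniform angle. The resulting displacement is $\rho\xi$, with $\xi$ uniform on the unit circle. These directions are independent of each other and of all noises and headings.

### A. A Single Vehicle

Recall that a closed planar set is *polar* if it has logarithmic capacity zero.

**Theorem 2:** *Let (A.1)–(A.3) hold with $N=1$. Let $K$ be closed and nonempty, with $u(0)\notin K$. Then $K$ is attainable if and only if it is not polar. In that case, a strategy that measures only $\operatorname{dist}(u,K)$ converges a.s. to a point of $K$.*

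*Proof:* If $K$ is polar, some subharmonic function on $\mathbb C$ equals $-\infty$ on $K$ and is finite at $u(0)$ [14, Sec. 3.5]. Remark 1 applies.

Otherwise, use the following rule. In stage $n$, rest at the current point $x_n$ and average $16^n$ measurements of the cost $e_n=\operatorname{dist}(x_n,K)$, obtaining $\hat e_n$. Then take a blind step of length

$$\rho_n=\min\{1,\tfrac12(\hat e_n-2^{-n})_+\}.\tag{9}$$

By the Borel–Cantelli lemma, a.s. $|\hat e_n-e_n|\le2^{-n}$ for all large $n$. For such $n$,

$$\min\{1,e_n/2\}-2^{-n}\le\rho_n\le\min\{1,e_n/2\}.\tag{10}$$

Condition on the measurement noise. We can realize $x_n=Z(\tau_n)$, where $Z$ is a planar Brownian motion and $\tau_{n+1}$ is the first time $t\ge\tau_n$ with $|Z(t)-x_n|=\rho_n$.

A closed nonpolar set is a.s. hit by $Z$ at arbitrarily large times [16, Ch. 8]. By (10), no late step of positive length touches $K$. Hence $(\tau_n)$ is bounded. Therefore $x_n$ converges and $\rho_n\to0$, and (10) gives $e_n\to0$. ∎

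### B. Formation Control and Rendezvous

Rendezvous means convergence to $\{u_1=\dots=u_N\}$. It is not attainable from any start outside this set: take $\psi=\log|u_i-u_{i'}|$ for a pair with $u_i(0)\neq u_{i'}(0)$.

For formations, let $\Gamma$ be a simple graph on the vehicles, with edge lengths $d_{ii'}>0$, and put

$$K_\Gamma=\{u:\ |u_i-u_{i'}|=d_{ii'}\text{ for every edge }ii'\}.$$

**Theorem 3:** *Let (A.1)–(A.3) hold.*

*(i) If $\Gamma$ contains a cycle, then $K_\Gamma$ is not attainable from any start outside the zero set of a nonzero polynomial.*

*(ii) If $\Gamma$ is a forest, there is a communication-free rule, using one scalar measurement per vehicle, that converges a.s. to a point of $K_\Gamma$ from every start.*

*Proof:* (i) Let $z_1,\dots,z_r$, with $r\ge3$, be the edge vectors around a cycle, and let $d_1,\dots,d_r$ be their prescribed lengths. Then $\sum_lz_l=0$. On $K_\Gamma$ we have $\bar z_l=d_l^2/z_l$, and so $\sum_ld_l^2/z_l=0$. Thus the complex polynomial

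$$P(u)=\sum_{l=1}^rd_l^2\prod_{m\ne l}z_m$$

vanishes on $K_\Gamma$. It is nonzero when $z_1=0$ and all other $z_m\ne0$. Apply Remark 1 with $\psi=\log|P|$.

(ii) Choose a root in each tree. Roots do not move. Every other vehicle follows rule (9) for the cost

$$e_n=\big||x_n-a_n|-d\big|,$$

where $a_n$ is the position of its parent and $d$ is the prescribed distance. The Nash set of these costs is $K_\Gamma$.

We show by induction on depth that a.s. $\sum_n\sqrt{e_n}<\infty$. By (10), this implies $\sum_n\sqrt{\rho_n}<\infty$, so the vehicle converges.

Condition on the measurement noise and on the parent's path. Both are independent of the vehicle's own step directions. By induction, $\gamma_n=2^{-n}+|a_{n+1}-a_n|$ satisfies $\sum_n\sqrt{\gamma_n}<\infty$, and $a_n$ has a limit $a_\infty$.

First, $\liminf e_n=0$ a.s. Otherwise $\rho_n$ is eventually bounded below, so $\tau_n\to\infty$ in the Brownian realization. By (10), the late steps then avoid the circle $|x-a_\infty|=d$, which is impossible because a circle is not polar.

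Next, let $e=||z|-d|$. As $e\downarrow0$, the ratio $\big||z+e\xi/2|-d\big|/e$ converges uniformly to $1+\frac12\cos\phi$, with $\phi$ uniform. By Jensen's inequality, $\mathbb E(1+\frac12\cos\phi)^{1/2}<1$. Together with (10), this gives $\epsilon,\kappa\in(0,1)$ such that, for large $n$,

$$\mathbb E[\sqrt{e_{n+1}}\mid\text{past}]\le(1-\kappa)\sqrt{e_n}+\sqrt{\gamma_n}\qquad\text{whenever }e_n\le\epsilon.$$

For large $m$, the process

$$Y_n=\sqrt{e_n}+\kappa\sum_{m\le l<n}\sqrt{e_l}+\sum_{l\ge n}\sqrt{\gamma_l},\qquad n\ge m,$$

stopped when $e_n>\epsilon$, is therefore a nonnegative supermartingale. If $Y_m\le\sqrt\epsilon/2$, then with conditional probability at least $1/2$ it is never stopped, in which case $\sum_n\sqrt{e_n}<\infty$. Since $\liminf e_n=0$, the condition $Y_m\le\sqrt\epsilon/2$ holds for infinitely many starting indices $m$. Lévy's zero–one law completes the induction. ∎

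### C. Connectivity Control and Potential Games

When the equilibrium is unique, Corollary 1 leaves room only for weaker modes of convergence. We make two further assumptions.

(A.4) The heading increments are $\mathcal N(0,s^2)$, and vehicle $i$ measures $J_i$. Each $J_i(\cdot,u_{-i})$ is $\mu$-strongly convex with $M$-Lipschitz gradient, uniformly in $u_{-i}$. Denote its minimizer by $b_i(u)$.

(A.5) One of the following holds:

- (a) There is $q<1$ with $|b_i(u)-b_i(u')|\le q\max_l|u_l-u'_l|$ for all $i,u,u'$.
- (b) There is a strongly convex $\Phi$ with Lipschitz gradient such that $\nabla_iJ_i=\nabla_i\Phi$ for all $i$.

In both cases there is a unique equilibrium $u^*$. The connectivity control game [1, (61)] satisfies (a).

The rule runs in stages $n=1,2,\dots$. Put $B=2^{n^2}$. Stage $n$ consists of $n^4$ *sweeps*, and each sweep has $B$ slots of duration $B^{4n+40}$. In each sweep, every vehicle picks one slot uniformly at random and performs a *search* in it. It rests at all other times.

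A search consists of at most $4^n$ attempts, each with two parts.

1. *Homing.* Repeat the following move $B^{30}$ times. Take a blind step of length $1$, comparing the single measurements just before and just after it. If the measured cost fell, repeat the same command. Otherwise, issue its negative.

2. *Descent.* For levels $m=1,\dots,n$ in turn, put $\rho=B^{-m}$ and take at most $B^{21}$ blind steps of length $\rho$. Average $B\rho^{-4}$ measurements at each point visited. Call a step *flat* if the averages at its two ends differ by at most $B\rho^2$. The level is *passed* as soon as $n$ consecutive steps are flat. If it is not passed, abandon the attempt.

The search ends when level $n$ is passed or the attempts run out. It always fits in one slot. Put $r_n=2B^{2-n}$, and let $D$ be the distance from the searching vehicle to its best response.

*Lemma 3:* Let (A.2) and (A.4) hold, and let $n$ be large enough, depending on $\mu,M,\sigma,s$. Suppose that a search starts with $D\le B^{30}/n$ and that the other vehicles rest. With probability at least $1-2^{-n}$, it ends with $D\le r_n$, and the sum of $D^2$ over its duration is at most $B^{2n+O(1)}$.

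**Theorem 4:** *Under (A.1), (A.2), (A.4), and (A.5), the rule above satisfies*

$$\sum_{k<T}|u(k)-u^*|^2\le T^{1/2+o(1)}\quad\text{a.s.},\tag{11}$$

*and $\mathbb P(|u(k)-u^*|>k^{-1/4+\epsilon})\to0$ for every $\epsilon>0$. The rule is the same for all vehicles, has $|v_i(k)|\le1$, and uses no parameter of the game or of the noise.*

*Proof:* Below, $C$ denotes constants independent of $n$. Define $V=\max_i|u_i-u_i^*|$ in case (a), and $V=(\Phi-\Phi(u^*))^{1/2}$ in case (b). In both cases $V$ is Lipschitz and comparable to $|u-u^*|$, and the best responses are Lipschitz. An exact best response does not increase $V$.

A sweep of exact best responses, in any order, multiplies $V$ by at most some $q<1$. This is immediate in case (a). In case (b) it is the standard estimate for block minimization [18]. Indeed, a sweep from $u$ to $u^+$ satisfies

$$\Phi(u^+)-\Phi(u^*)\le C|\nabla\Phi(u^+)|^2\le C|u^+-u|^2\le C(\Phi(u)-\Phi(u^+)).$$

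A sweep with errors at most $r_n$ stays within $Cr_n$ of the exact one. Consequently, after $l$ such sweeps, and between the searches of the next sweep,

$$V\le q^lV_{\rm start}+Cr_n.\tag{12}$$

A vehicle travels at most $3n^44^nB^{30}$ in stage $n$. Summing over earlier stages shows that, for large $n$, stage $n$ always starts with $V\le2^{-n}B^{30}$.

Call the stage *good* if no slot is shared and every search satisfies the conclusion of Lemma 3. Up to the first violation, (12) ensures that each search starts with $D\le B^{30}/n$. The stage therefore fails to be good with probability at most $N^2n^4/B+Nn^42^{-n}$. This is summable, so a.s. all late stages are good. By (12) with $l=n^4$, a late good stage ends with $|u-u^*|\le Cr_n$.

Suppose that stages $n-1$ and $n$ are good. In stage $n$ we then have $|u-u^*|\le Cr_{n-1}$ between searches, and $|u-u^*|\le D+Cr_{n-1}$ during a search. The stage has duration $2^{4n^3+O(n^2)}$, and $r_{n-1}=2^{-n^3+O(n^2)}$. By Lemma 3, its total squared error is at most $2^{2n^3+O(n^2)}$. Every time $T$ in stage $n$ satisfies $T=2^{4n^3+O(n^2)}$, which proves (11).

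Finally, a given time in stage $n$ lies in a chosen slot with probability at most $N/B$. Otherwise, if both stages are good, the error at that time $k$ is at most $Cr_{n-1}=k^{-1/4+o(1)}$. ∎

*Remark 3:* The rule makes rare long excursions, and its constants are far too large for practical use. The excursions are unavoidable. By Theorem 1 and Corollary 1, if $u(0)\ne u^*$, every strategy satisfying (11) has a.s. unbounded trajectories.

The exponent in (11) is optimal. The following is an almost sure version of Shamir's lower bound [7].

*Proposition 1:* Let $N=1$, $J_a(u)=|u-a|^2$, and $\epsilon>0$, with measurement noise as in (A.2). Even with known headings, no strategy satisfies $\sum_{k<T}|u(k)-a|^2=O(T^{1/2-\epsilon})$ a.s. for every $a\in\mathbb C$.

*Proof:* Suppose that one does. Let $A_a$ be the event that this sum is at most $T^{1/2-\epsilon/2}$, and put $\Delta=T^{-1/4-\epsilon/8}$. Then $\mathbb P_a(A_a)\to1$ for each $a$. Average over $a$ in a disc and use dominated convergence. For large $T$, some $a$ then has $\mathbb P_a(A_a)\ge0.9$ and $\mathbb P_{a+\Delta}(A_{a+\Delta})\ge0.9$. These two events are disjoint, because $T\Delta^2>4T^{1/2-\epsilon/2}$.

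Stop observing as soon as the sum defining $A_a$ exceeds its bound. The relative entropy between the two stopped experiments is at most

$$\sigma^{-2}\big(4\Delta^2T^{1/2-\epsilon/2}+T\Delta^4\big)\to0.$$

Pinsker's inequality gives $\mathbb P_{a+\Delta}(A_a)\ge0.9-o(1)$, a contradiction. ∎

## VI. Conclusion

Position measurements can be removed from Nash equilibrium seeking, but a heading reference cannot be removed without loss. With Gaussian heading drift and measurement noise, no strategy based on Lipschitz functions of position converges to an isolated equilibrium from another point. Exact convergence remains possible for nonpolar targets of a single vehicle and for formations on forests. In the games of Section V-C, convergence in probability and the optimal exponent of the cumulative error also remain. Two questions are left open: whether the test in Remark 1 characterizes attainability for every $N$, and whether Theorem 1 extends to heading increments with small bounded support.

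## Appendix

*Proof of Lemma 1:* By the chain rule, $\mathbb E[H_l\mid\mathcal Y_{l-1}]-H_{l-1}$ is the conditional mutual information between $(\Theta_i)_{i\in S}$ and $y_l$. It is at most the average relative entropy of the law of $y_l$ given $\Theta$, with respect to any $\mathcal Y_{l-1}$-measurable reference law.

Take as reference the law of (4) with the coordinates $p_{l,i}$, $i\in S$, set to zero. The two Gaussian means differ by at most $\Lambda(\sum_{i\in S}|p_{l,i}|^2)^{1/2}$. Hence

$$H_l-\beta\sum_{r\le l}\sum_{i\in S}|p_{r,i}|^2$$

is a supermartingale starting at zero. Condition on the independent variable $L$, and apply optional stopping at $(L-1)\wedge\tau$. ∎

*Proof of Lemma 2:* Take $S=\{i\}$. Write $a_l=|p_{l,i}|$ and $g_l=\operatorname{Re}(\Theta_ip_{l,i})$. Put $\eta=1/128$ and $\tau=\inf\{l:H_l>\eta\}$.

Under the uniform law of $\Theta_i$, the variable $g_l$ has mean zero and $(g_l)_+^2$ has mean $a_l^2/4$. On the event $\{l\le\tau\}\in\mathcal Y_{l-1}$, Pinsker's inequality bounds the $L^1$ distance from $\pi_{l-1}$ to the uniform law by $\sqrt{2H_{l-1}}\le1/8$. On this event,

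$$\mathbb E[g_l\mid\mathcal Y_{l-1}]\ge-a_l\sqrt{2H_{l-1}}\ge-\tfrac12a_l^2-H_{l-1},\qquad \mathbb E[(g_l)_+^2\mid\mathcal Y_{l-1}]\ge\tfrac18a_l^2.$$

Use $e^x\ge1+x+x_+^2/2$ on $\{L\le\tau\}$, and $e^x\ge0$ on its complement. Since $L$ is independent,

$$\mathbb Ee^{\lambda g_L}\ge1+\Big(\frac{\lambda^2}{16}-\frac\lambda2\Big)\mathbb E[a_L^2;L\le\tau]-\lambda\,\mathbb E[H_{L-1};L\le\tau]-\mathbb P(L>\tau).$$

Let $Q=\mathbb E\sum_{l\le L\wedge\tau}a_l^2$. Because $\mathbb P(L=l)=\delta\,\mathbb P(L\ge l)$, we have $\mathbb E[a_L^2;L\le\tau]=\delta Q$. Lemma 1 gives

$$\mathbb E[H_{L-1};L\le\tau]+\eta\,\mathbb P(L>\tau)\le\beta Q.$$

Choose $\lambda$ so large that $\delta(\lambda^2/16-\lambda/2)-\lambda\beta-\beta/\eta\ge1$. Then $\mathbb Ee^{\lambda g_L}\ge1+Q$.

Finally, $L$ is memoryless, so

$$\mathbb E\sum_{l\le L}a_l^2\le Q+\frac{4R^2}{\delta}\,\mathbb P(L>\tau)\le\Big(1+\frac{4R^2\beta}{\eta\delta}\Big)Q.$$

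This proves (6). The proof for the imaginary part is identical. ∎

*Proof of Lemma 3:* Let $f$ be the vehicle's cost, $b$ its minimizer, $x$ the position, and $g=\nabla f(x)$. Then $\mu D\le|g|\le MD$ and $\langle g,x-b\rangle\ge\mu D^2$. We bound each kind of error in the absence of earlier errors.

*Homing.* One move has displacement $\xi+\varsigma\xi e^{jw}$, where $\varsigma=\pm1$ is the chosen sign and $w$ is independent of $(\xi,\varsigma)$. Its mean is $e^{-s^2/2}\mathbb E[\varsigma\xi]$. As $D\to\infty$, we have $\varsigma=-\operatorname{sign}\langle g,\xi\rangle$ with probability tending to one, uniformly. Therefore

$$\mathbb E[\varsigma\xi]=-\frac2\pi\frac g{|g|}+o(1).$$

Let $D'$ be the distance after the move. Using $|a+p|\le|a|+\langle p,a/|a|\rangle+|p|^2/(2|a|)$, we get $\mathbb ED'\le D-e^{-s^2/2}\mu/(\pi M)$ for large $D$. Also $|D'-D|\le2$. Hence there are $\lambda,c,C>0$ such that, for all $D$,

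$$\mathbb Ee^{\lambda D'}\le e^{-c}e^{\lambda D}+C.$$

Starting from $D\le B^{30}/n$, homing thus ends with $D\le B$, except with probability $Ce^{-\lambda B}$. An abandoned descent then leaves $D\le B^{22}$, so the same bound applies to the next attempt.

*Averages.* Each average differs from the true cost by at most $\rho^2$, except with probability $2e^{-B/(2\sigma^2)}$.

*A passed level is accurate.* Suppose that a step begins at $D\ge B^2\rho$ and makes the angle $\phi$ with $g$. It can be flat only if

$$\mu D\rho|\cos\phi|\le(B+2+M/2)\rho^2,$$

which has probability at most $C/B$. Passing a level at $D>2B^2\rho$ requires $n$ consecutive such steps. By a union bound, this happens during the search with probability at most $B^{O(1)}(C/B)^n$. In the absence of errors, every level therefore starts with $D\le A\rho$, where $A=B^4$, and passing level $n$ gives $D\le r_n$.

*A level is passed with constant probability.* Let $X=(x-b)/\rho$, a walk with unit steps that starts at $|X|\le A$. Stop it at the first time $\tau$ at which $|X|<2$ or $|X|\ge A^2$. If $\tau>0$, then $\log|X|$ is a nonnegative martingale up to $\tau$, so $\mathbb P(|X_\tau|\ge A^2)\le1/2$. Since $|X_l|^2-l$ is a martingale, $\mathbb E\tau\le(A^2+1)^2$. For large $n$, the walk therefore reaches $|X|<2$ within $A^5=B^{20}$ steps with probability at least $1/3$.

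The next $n$ steps are then flat, because each changes the average by at most $(M(n+2)+2)\rho^2\le B\rho^2$. So each attempt passes all $n$ levels, or meets one of the errors above, with conditional probability at least $3^{-n}$. The probability that all $4^n$ attempts are abandoned without such an error is at most $\exp(-(4/3)^n)$.

A search contains $B^{O(1)}$ homing phases and averages. For large $n$, the exceptional probabilities therefore sum to at most $2^{-n}$.

Outside these events, homing takes $B^{O(1)}$ samples with $D\le B^{31}$. A level with step length $\rho$ takes $B^{O(1)}\rho^{-4}$ samples with $D\le B^{22}\rho$. Since $\rho\ge B^{-n}$, the sum of $D^2$ is at most $B^{2n+O(1)}$. ∎
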